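# The Limit of Hard Pseudo-Labels in Overparameterized Self-Distillation on Balanced Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation (SD) retrains a model on its own predictions. For logistic regression on a noisy Gaussian mixture, Takanami, Takahashi and Sakata found that hard pseudo-labels deliver most of the gain of optimally tuned SD. We show that in the same model they can deliver none of it. We take balanced classes and the proportional limit, and then let the sample-to-dimension ratio $\alpha$ and the cluster variance $\Delta$ tend to zero. If $\alpha\log(1/\Delta)$ stays below a constant smaller than $1/2$, hard labels give no improvement at any label noise rate. This holds for exponentially many stages (in $1/\alpha$) if the regularization is retuned at each stage, and for any number of stages if it is held constant. The constant $1/2$ is sharp. For soft labels, a fixed number of stages and $\alpha\log(1/\Delta)\to0$, we determine the optimal error over all regularization and temperature schedules. For suitable noise rates tending to $1/2$, one soft stage takes the error from $1/2$ to $0$ while hard labels stay at chance. The proofs are rigorous.

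## 1 Introduction

A student trained on the outputs of an identical teacher can outperform that teacher [1]. One explanation is *dark knowledge*: the teacher's confidence carries information that its decisions lack [2]. Another is *denoising*: the decisions themselves are more accurate than the training labels [3].

Takanami, Takahashi and Sakata [4] proposed a way to tell these apart. On a noisy Gaussian mixture, they compare the optimally tuned error $\mathcal E^{*t}$ of $t$-stage SD with the optimally tuned error $\mathcal E^{*t}_{\rm Hard}$ when every pseudo-label is rounded. For $t=1$, their replica computations show a small difference in the settings they examine. They conclude that denoising drives SD in this model.

We ask how large the difference can be. The main difficulty is to prove a lower bound that survives every choice of hyperparameters and many passes over the same data. For balanced classes and $\alpha,\Delta\to0$, our results are the following.

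1. Hard labels start to help at the sharp threshold $\alpha=1/(2\log(1/\Delta))$. Below it they give no gain for exponentially many retuned stages, or for any number of stages with constant regularization (Section 4).
2. For fixed $t$ and $\alpha\log(1/\Delta)\to0$, each optimally tuned soft stage multiplies the signal-to-noise ratio in the error formula by exactly $1+\alpha/\Delta$ (Section 5).
3. The gap between hard and soft labels can tend to $1/2$ already at $t=1$, when the noise rate tends to $1/2$. At the fixed noise rate $0.4$ and with many stages, it can exceed $0.29$ (Section 6).

## 2 Related Work

**Self-distillation on Gaussian mixtures.** Appendix F of [4] gives replica formulas for infinitely regularized squared-loss SD at $t=0,1,\infty$. These anticipate our soft-label upper bounds, which use the known link between SD and power iteration [5]. Our main contribution is the lower bounds. Das et al. [3] prove that hard retraining helps an averaging classifier when samples outnumber dimensions. Javanmard et al. [6] optimize a message-passing form of retraining, whose correction term removes the self-influence studied here. Cui and Lu [7] give rigorous asymptotics for two stages with smooth losses and given hyperparameters. For the role of the number of stages in regression, see [8, 9].

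**Memorization of labels.** Das and Sanghavi [10] and Jeong and Chung [11] show that soft labels can correct labels that the teacher has memorized. They use block-structured Gram matrices and measure accuracy on the training inputs. With a linearized softmax, [11] also finds a geometric gain per stage.

The closest lower bound is due to Lederman et al. [12]. For $M$ very noisy samples in dimension $N\gtrsim M^3$, almost every partition is a fixed point of Lloyd's algorithm, because each sample attracts its own centroid. The same mechanism operates here. With $N\propto M$, however, a positive fraction of the labels can change in one stage, and we must show that these changes do not build up.

**Techniques.** We use a leave-out argument, as in [7, 13], but remove a whole set of samples at once. The argument for unboundedly many stages follows the idea of energy barriers in the Hopfield model [14]. Our threshold $N=2M\log(1/\Delta)$ comes from the same Gaussian tail as the threshold $N=2M\log M$ for support vector proliferation [15].

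## 3 Notations and Problem Setup

### 3.1 Data

We use the balanced case of the model in [4], with labels $\pm1$. For $\mu=1,\dots,M$, independently, the true label $u_\mu$ is uniform and

$$x_\mu=u_\mu e_1+\sqrt\Delta\,z_\mu,\qquad z_\mu\sim\mathcal N(0,I_N).$$

The observed label $s_\mu$ is $u_\mu$ flipped with probability $\theta\in[0,1/2)$. Let $H$ be the standard Gaussian upper tail, and put

$$\alpha=\frac MN,\qquad \kappa=1-2\theta,\qquad \gamma=\frac\alpha\Delta,\qquad r=\frac{\kappa\sqrt\alpha}{\Delta}.$$

### 3.2 Multi-stage logistic SD

Stage $\tau=0,\dots,t$ minimizes

$$\sum_\mu\big(\log\cosh h_\mu-y^\tau_\mu h_\mu\big)+\frac{\lambda^\tau}{2}|w|^2,\qquad h_\mu=\frac{w\cdot x_\mu}{\sqrt{\Delta N}}+b, \tag{1}$$

over $(w,b)$, and produces pre-activations $h^\tau$. The targets are $y^0=s$ and $y^\tau=\tanh(\beta^\tau h^{\tau-1})$. Up to constant rescalings, this is the cross-entropy model of [4]. Hard labels are $y^\tau=\operatorname{sign}h^{\tau-1}$, and a tie keeps the previous label.

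### 3.3 Optimal errors

A *schedule* is a choice of positive $\lambda^\tau,\beta^\tau$ that does not depend on $N$. As in [4], $\mathcal E^{*t}$ is the infimum over schedules of the expected error against true labels, in the limit $N\to\infty$ at fixed $\alpha$. The same infimum with hard labels is $\mathcal E^{*t}_{\rm Hard}$. Our lower bounds hold for $\liminf_N$ and our upper bounds for $\limsup_N$. They hold whether $\beta^\tau\to\infty$ is taken before or after $N\to\infty$.

**All results below concern a sequence with $\alpha\to0$ and $\Delta\to0$, taken after $N\to\infty$.** Unless stated otherwise, $\theta$ and $t$ may vary along this sequence.

## 4 A sharp threshold for hard labels

We start from the error without distillation.

**Proposition 1.** $\mathcal E^{*0}=H(r)+o(1)$.

**Theorem 2 (No gain below the threshold).**

(a) If $t\ge1$ and $\limsup\alpha\log\big(t\max\{t,1/\Delta\}\big)<1/2$, then
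$$\mathcal E^{*t}_{\rm Hard}\ge\mathcal E^{*0}-o(1).$$

(b) If $\limsup\alpha\log(1/\Delta)<1/2$, the same bound holds uniformly over all $t$ for schedules with $\lambda^0=\dots=\lambda^t$.

**Theorem 3 (Full gain above the threshold).** If $\liminf\alpha\log(1/\Delta)>1/2$ and $\kappa=\Delta\sqrt\alpha$, then $\mathcal E^{*0}\to1/2$ and $\mathcal E^{*1}_{\rm Hard}\to0$.

The lower bounds are proved in Appendix B and the upper bounds in Appendix D.

**Origin of the threshold.** In suitable units, the pre-activation of a training sample has three parts: its own label, noise of size $\sqrt\alpha$ from the other samples, and a class signal of size $r\sqrt\alpha$. If the teacher leaves room for improvement, then $r$ is bounded and the first part dominates. Rounding then changes at most a fraction of about $e^{-1/(2\alpha)}$ of the labels. These changes matter only if that fraction exceeds $\Delta$.

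## 5 The optimal error with soft labels

**Theorem 4.** Fix $t$ and suppose $\alpha\log(1/\Delta)\to0$. Then

$$\mathcal E^{*t}=H\!\left(\frac{(1-2\theta)\sqrt\alpha}{\Delta}\Big(1+\frac\alpha\Delta\Big)^{t}\right)+o(1).$$

The value is approached with $\beta^\tau=1$ and large $\lambda^\tau$.

The proof is in Appendices C and D. Its main content is that no use of temperature or of the logistic nonlinearity beats power iteration.

A single soft stage can therefore help once $\alpha$ is of order $\Delta$. A single hard stage needs $\alpha$ of order $1/\log(1/\Delta)$.

## 6 The size of the dark knowledge effect

**From chance to zero error.** Substituting in Theorems 2 and 4 gives the following.

**Corollary 5.** Fix $t\ge1$, and let $\Delta=\alpha^2$ and $1-2\theta=\alpha^{t+1}$. Then
$$\mathcal E^{*t}\to0,\qquad \mathcal E^{*\tau}\to\tfrac12\quad(\tau<t).$$
Hard-label SD has error at least $1/2-o(1)$ for every schedule with at most $e^{1/(5\alpha)}$ stages, and for every constant schedule of any length.

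Taking $t=1$ separates one soft stage from all these hard schedules. Larger $t$ shows that no fixed number of soft stages captures the benefit of SD.

**A fixed noise rate.** A gap also appears without sending $\theta$ to $1/2$.

**Proposition 6.** Fix $\theta<1/2$ and $\omega>1$. Let $\alpha=\omega\Delta^2$ and $t=\lceil1/\alpha\rceil$. Then
$$\mathcal E^{*t}\le H(\sqrt{\omega-1})+o(1),\qquad \mathcal E^{*t}_{\rm Hard}\ge H(\kappa\sqrt\omega)-o(1).$$

At $\theta=0.4$ and $\omega=6.25$, the two limits are about $1.1\%$ and $30.9\%$. The proof is in Appendix D.

## 7 Conclusion

In the balanced model with $\alpha,\Delta\to0$, below the threshold and over the schedules of Theorem 2, the whole gain of SD comes from dark knowledge. That gain can be as large as $1/2$. This is compatible with the hard-versus-soft comparison in [4], which was computed at $\Delta=1$, but the conclusion drawn from it does not extend to the whole model.

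**Limitations:** We do not treat imbalanced classes or give numerical bounds on the $o(1)$ terms. Hard-label SD with retuned regularization remains open beyond the range of Theorem 2(a).

## References

[1] T. Furlanello et al. Born again neural networks. ICML 2018.

[2] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[3] R. Das et al. Retraining with predicted hard labels provably increases model accuracy. ICML 2025.

[4] K. Takanami, T. Takahashi, A. Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv:2501.16226.

[5] H. Mobahi, M. Farajtabar, P. Bartlett. Self-distillation amplifies regularization in Hilbert space. arXiv:2002.05715.

[6] A. Javanmard, R. Das, A. Epasto, V. Mirrokni. Self-boost via optimal retraining. arXiv:2505.15195.

[7] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.

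[8] D. Pareek, S. Du, S. Oh. Understanding the gains from repeated self-distillation. arXiv:2407.04600.

[9] R. Lecoiu, D. Mukherjee, P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

[10] R. Das, S. Sanghavi. Understanding self-distillation in the presence of label noise. ICML 2023.

[11] H. Jeong, H. W. Chung. Rethinking self-distillation. arXiv:2402.10482.

[12] R. Lederman et al. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[13] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Relat. Fields, 2018.

[14] C. Newman. Memory capacity in neural network models: rigorous lower bounds. Neural Networks, 1988.

[15] N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. arXiv:2105.14084.

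[16] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. J. Multivariate Anal., 2012.

## Appendix A. Preliminaries

### A.1 Conventions and dual form

We write $\langle v,v'\rangle=v\cdot v'/M$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_1=\sum_\mu|v_\mu|/M$. Matrix norms are operator norms, and scalar functions act coordinatewise. We ignore integer parts.

Inequalities between random quantities hold with probability tending to one as $N\to\infty$. The symbol $o_P(1)$ refers to that limit, and $o(1)$ refers to $\alpha,\Delta\to0$. In Appendices B and C, constants $C$ and $o(1)$ terms do not depend on the schedule.

Let $X$ have rows $x_\mu/\sqrt{\Delta N}$, let $\xi_\mu=x_{\mu1}$, and let $G$ consist of the last $N-1$ columns of $X$. The entries of $G$ are independent $\mathcal N(0,1/N)$ and independent of $(s,\xi)$. Put $W=GG^\top-I$, so that

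$$K:=XX^\top=I+W+\gamma\,\xi\langle\xi,\cdot\rangle .$$

The extreme singular values of $G$ tend to $1\pm\sqrt\alpha$. Hence $\|W\|\le q:=3\sqrt\alpha$, and we assume $q<1/2$. Also $\|\xi\|=1+o(1)$.

Given $(s,G)$, the coordinates of $\xi-\kappa s$ are independent, centered and sub-Gaussian with variance proxy $2$. In particular, if $v$ is a function of $(s,G)$ with bounded norm, then

$$\langle\xi,v\rangle=\kappa\langle s,v\rangle+o_P(1). \tag{2}$$

With $b$ held at $0$, the minimizer of (1) is $w=X^\top a$, where

$$\lambda a+\tanh h=y,\qquad h=a+f,\qquad f=Wa+g\xi,\qquad g=\gamma\langle\xi,a\rangle. \tag{3}$$

Its test error is

$$H\Big(\frac{w_1}{\sqrt\Delta|w|}\Big)=H\Big(\frac{g}{\sqrt{\Delta g^2+\alpha\|G^\top a\|^2}}\Big)\ \ge\ H\Big(\frac{|g|}{(1-q)\sqrt\alpha\,\|a\|}\Big). \tag{4}$$

### A.2 Removing the bias

**Lemma A.1.** Fix all parameters except $N$. Let $(\hat w^t,b^t)$ be the output of SD, and let $w^t$ be the output when $b$ is held at $0$ throughout. Then $\|\hat w^t-w^t\|+|b^t|\to0$ in probability. For hard labels, this also holds if $(\hat w^t,b^t)$ uses finite $\beta^\tau$ that are sent to infinity after $N$.

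*Proof.* Constants here may depend on everything except $N$ and the variable $\nu$ below.

Multiplying the pairs $(x_\mu,s_\mu)$ by independent random signs preserves their law. In the bias-free procedure, it preserves each $w^\tau$ and multiplies the bounded residuals $y^\tau_\mu-\tanh h^\tau_\mu$ by those signs. So the mean residual is $o_P(1)$.

Let $J$ be (1) divided by $M$, with the actual targets $\hat y^\tau$. In the norm $(\|w\|^2+b^2)^{1/2}$, its gradient at $(w^\tau,0)$ is at most $C\|\hat y^\tau-y^\tau\|+o_P(1)$. At each point of the unit ball around $(w^\tau,0)$, a set $A$ of at least $M/2$ samples has $|h_\mu|\le C$. The Hessian there, in direction $(v,b')$, is at least

$$\lambda\|v\|^2+C^{-1}\|1_A(Xv+b')\|^2\ge C'^{-1}(\|v\|^2+b'^2).$$

Thus close targets give close minimizers. For finite $\beta$, close minimizers give close targets at the next stage, and induction completes the proof.

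For hard labels, in either order of limits, the last step follows from this claim. For each $\epsilon>0$ there is $\nu>0$ such that, for all $y\in\{\pm1\}^M$, fewer than $\epsilon M$ bias-free pre-activations lie in $[-\nu,\nu]$.

To prove it, fix $y$ and a set $F$ of size $\epsilon M$. Let $w'$ be the minimizer after the terms $\log\cosh h_\mu$, $\mu\in F$, are deleted. If $|h_\mu|\le\nu$ on $F$, strong convexity gives $\|w-w'\|\le C\nu$, so $\|1_FXw'\|\le C\nu$. By (3), $1\le(\lambda+\|K\|)\|a\|$. So for small $\nu$, the last $N-1$ coordinates of $w'$ have norm at least $C^{-1}$.

Now $w'$ is determined by $\xi$, $G_{F^c}$ and $G_F^\top y_F$. Given these, the projection of $X_Fw'$ orthogonal to $y_F$ is an isotropic Gaussian in dimension $\epsilon M-1$. Its variance is bounded below when the norm bound just stated holds. The event therefore has probability at most $(C\nu)^{\epsilon M-1}$. For small $\nu$, a union bound over at most $4^M$ pairs $(y,F)$ proves the claim. ∎

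In every application below, $\|w^t\|$ is bounded away from zero as $N\to\infty$, so the two test errors agree in the limit. From now on $b=0$.

### A.3 The single-sample map

Define scales $k_\tau>0$ by $\lambda^\tau k_\tau+\tanh k_\tau=\tanh B_\tau$. Here $B_\tau=\beta^\tau k_{\tau-1}$ at a soft stage, and $B_\tau=\infty$ at stage $0$ or at a hard stage. Until the end of Appendix C, we divide $a,h,f,g$ at stage $\tau$ by $k_\tau$. This does not affect (4).

Dropping the index $\tau$, define $U(x,f)$ and $T(x,f)=U(x,f)-f$ by

$$\lambda k(U-f)+\tanh(kU)=\tanh(Bx).$$

Then (3) reads $a=T(x,f)$ and $h=U(x,f)$. The argument $x$ is $h^{\tau-1}$ at a soft stage, and the label $y$ otherwise.

**Lemma A.2.** The map $T$ is odd, is nondecreasing in $x$, and satisfies $T(\pm1,0)=\pm1$. Moreover:

(i) $0<\partial_fU<1$ and $-1<\partial_fT<0$.

(ii) For $x>0$, $T(x,0)$ lies between $1$ and $x$. Hence $|T(x,f)-y|\le2|x-y|+|f|$ for all $x,f$ and $y=\pm1$.

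(iii) If $\delta\le1/4$ and $|x-1|,|f|\le\delta$, then $\partial_xT\le\ell:=(1+3\delta)/(1-\delta)$.

*Proof.* The opening claims and (i) follow from the definition by implicit differentiation. Parts (ii) and (iii) are immediate if $B=\infty$, so let $B<\infty$.

The function $E(z)=z\operatorname{sech}^2z/\tanh z=2z/\sinh2z$ decreases from $1$ on $(0,\infty)$. If $x>0$ and $U>\max\{f,0\}$, then $kU<Bx$, and so

$$Bx\operatorname{sech}^2(Bx)=E(Bx)\big[\lambda k(U-f)+\tanh kU\big]\le(U+|f|)\big(\lambda k+k\operatorname{sech}^2kU\big).$$

This says $\partial_xU\le(U+|f|)/x$. At $f=0$ it shows that $U/x$ is nonincreasing, which gives the first claim of (ii). The second follows from (i) and oddness. In (iii) we have $|U-1|\le2\delta$, so the same derivative bound applies. ∎

### A.4 Two comparison tools

**Lemma A.3.** Let $a,h,g$ solve a stage with input $x$. For any vector $\bar a$, put $p=T(x,W\bar a)-\bar a$. Then

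$$|g|\le\gamma\big(|\langle\xi,\bar a\rangle|+|\langle\xi,p\rangle|+4q\|p\|\big),\qquad \|a-\bar a\|\le2\|p\|+4|g|,$$

and coordinatewise $|h-(I+W)\bar a|\le|p|+|g\xi|+|W(a-\bar a)|$.

*Proof.* By Lemma A.2(i), there is a diagonal matrix $D$ with entries in $[0,1]$ such that

$$a-\bar a=p-D\big(W(a-\bar a)+g\xi\big).$$

This gives the coordinatewise bound. It also gives $a-\bar a=(I+DW)^{-1}p-gP\xi$, where $P=D^{1/2}(I+D^{1/2}WD^{1/2})^{-1}D^{1/2}$ is positive semidefinite with norm at most $2$. The second bound follows. For the first, use

$$g\big(1+\gamma\langle\xi,P\xi\rangle\big)=\gamma\big\langle\xi,\bar a+(I+DW)^{-1}p\big\rangle$$

and $\|(I+DW)^{-1}-I\|\le2q$. ∎

**Lemma A.4.** Fix $c\in(0,1/2)$ and let $\eta=e^{-c/\alpha}$. To each set $F$ of $\eta M$ samples, attach at most $e^{LM}$ vectors $v$ that vanish on $F$ and are functions of $(s,\xi,G_{F^c})$. Then, simultaneously for all $F$ and $v$,

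$$\|1_FWv\|\le(1+q)\|v\|\Big[(\sqrt{2c}+q)\sqrt\eta+\sqrt{2\alpha L}\Big],\qquad \|1_F\xi\|\le\sqrt\eta\,\Big(1+\frac2{\sqrt\gamma}\Big).$$

*Proof.* Given $(s,\xi,G_{F^c})$, the vector $1_FWv=G_FG^\top v$ equals $\sqrt\alpha\|G^\top v\|\,n$ with $n$ standard Gaussian on $F$. Gaussian concentration gives $\|n\|\le\sqrt\eta+\sqrt{2x}$ except with probability $e^{-Mx}$.

Take $x=\eta\log(e^2/\eta)+L$. There are at most $e^{M\eta\log(e/\eta)}$ sets $F$, so the total failure probability is at most $e^{-\eta M}$. Now $\sqrt\alpha(\sqrt\eta+\sqrt{2x})$ is at most the bracket, and $\|G^\top v\|\le(1+q)\|v\|$. The same estimate for $n=(z_{\mu1})_{\mu\in F}$, with $L=0$, gives the second bound. ∎

## Appendix B. Lower bounds for hard labels

We prove that the error is at least $H(r)-o(1)$. This is trivial if $r\to\infty$, so by passing to subsequences we may assume that $r$ is bounded. Since $|a-y|\le|f|$, any bound $g=o(1)$ implies $\|a\|=1+o(1)$. By (4), it suffices to show that the last stage has

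$$|g|\le(r+o(1))\sqrt\alpha. \tag{5}$$

For a sign vector $y$ and any real $g$, let $a(y,g)$ be the unique fixed point of the contraction $a\mapsto T(y,Wa+g\xi)$. Let $f(y,g)=Wa(y,g)+g\xi$.

At stage $0$, apply Lemma A.3 with $\bar a=a(s,0)$, so that $p=0$. With (2), it gives $|g|\le\gamma\kappa/(1-q)+o_P(1)$. As $\gamma\kappa=r\sqrt\alpha$, this proves the lower bound in Proposition 1.

For Theorem 2, choose $c<1/2$ larger than the $\limsup$ in the hypothesis, and let $\eta=e^{-c/\alpha}$. Put $\epsilon=2t\eta$ in case (a) and $\epsilon=2\eta$ in case (b). In both cases

$$\epsilon=o(\Delta),\qquad\epsilon=o(\sqrt\eta).$$

Let $\mathcal Y$ be the set of sign vectors that differ from $s$ in at most $\epsilon M$ places. Then $\log|\mathcal Y|\le M\epsilon\log(e/\epsilon)\le M\epsilon/\alpha$.

Put $g_*=2\gamma\kappa+\epsilon/\Delta$, so that $g_*\to0$ and $g_*\le3\gamma$. Below, $F$ ranges over sets of size $\eta M$. Lemma A.4 gives $g_*\|1_F\xi\|=o(\sqrt\eta)$.

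Sections B.1 and B.2 concern one value of $\lambda$. A schedule has finitely many values, so their conclusions hold at all of its stages together.

### B.1 Few samples receive a large field

We claim that for all $F$, all $y\in\mathcal Y$ and all $|g|\le g_*$,

$$\|1_Ff(y,g)\|\le(\sqrt{2c}+o(1))\sqrt\eta. \tag{6}$$

The field is $C$-Lipschitz in $g$. So it suffices to treat multiples $g$ of $\epsilon$, whose number does not depend on $N$.

Let $a^F(y,g)$ solve $a=1_{F^c}T(y,Wa+g\xi)$. It does not depend on $G_F$, and its norm is at most $1+o(1)$. By contraction,

$$\|a-a^F\|\le2\|1_Fa\|\le2(\sqrt\eta+\|1_Ff\|). \tag{7}$$

Therefore

$$(1-2q)\|1_Ff\|\le\|1_FWa^F\|+o(\sqrt\eta). \tag{8}$$

Lemma A.4 with $L=0$ gives $\|1_FWa^F(s,g)\|\le(\sqrt{2c}+o(1))\sqrt\eta$. This proves (6) for $y=s$. Averaging over subsets $F\subset S$, we get

$$\frac1{|S|}\sum_{\mu\in S}f_\mu(s,g)^2\le2c+o(1)\qquad\text{whenever }|S|\ge\eta M. \tag{9}$$

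Now let $y\in\mathcal Y$. Coordinatewise, $|T(y,f)-T(s,f)|\le(2+|f|)1_{y\ne s}$. Applying (9) to a set of size $\epsilon M$ that contains $\{y\neq s\}$, and using contraction, gives

$$\|a(y,g)-a(s,g)\|\le6\sqrt\epsilon. \tag{10}$$

In particular $\|1_Fa(y,g)\|\le8\sqrt\epsilon$. By (7), the vector $v=a^F(y,g)-a^F(s,g)$ has norm at most $C\sqrt\epsilon$. Lemma A.4 with $L=\epsilon/\alpha$ gives $\|1_FWv\|\le C\epsilon=o(\sqrt\eta)$. Together with (8), this proves (6).

### B.2 Nearby labelings carry no extra signal

Let $g(y)$ be the value of $g$ in the fit to $y\in\mathcal Y$. Lemma A.3 gives $|g(y)|\le\gamma|\langle\xi,a(y,0)\rangle|$. Decompose

$$\langle\xi,a(y,0)\rangle=\kappa\langle s,a(y,0)\rangle+\langle\xi-\kappa s,a(s,0)\rangle+\langle\xi-\kappa s,a(y,0)-a(s,0)\rangle .$$

In absolute value, the first term is at most $\kappa/(1-q)$ and the second is $o_P(1)$. Given $(s,G)$, the third is sub-Gaussian with variance proxy $C\epsilon/M$, by (10). A union bound makes it at most $C\epsilon/\sqrt\alpha$ for all $y\in\mathcal Y$. Hence

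$$|g(y)|\le\frac{\gamma\kappa}{1-q}+C\sqrt\alpha\,\frac\epsilon\Delta .$$

So (5) and $|g(y)|\le g_*$ hold throughout $\mathcal Y$. It remains to show that the labels stay in $\mathcal Y$.

### B.3 Proof of Theorem 2(a)

By Lemma A.2(i), a label $y_\mu$ can flip only if $y_\mu f_\mu\le-1$. Since $2c<1$, (6) shows that a stage fitted to $y\in\mathcal Y$ flips fewer than $\eta M$ labels. By induction, $y^0,\dots,y^t\in\mathcal Y$. ∎

### B.4 Proof of Theorem 2(b)

All stages now share the same map $T$. We construct a potential that rises with every flip, and show that it cannot rise enough for the labels to leave $\mathcal Y$.

**The gain of one flip.** Let $d(f)=T(1,f)-T(-1,f)$. This function is even, nonnegative and $1$-Lipschitz, with $d(0)=2$. Put $\Gamma(f)=\int_0^{|f|}d$. Then

$$\Gamma(f)\ge d(f)^2/4\ \ \text{ for }|f|\ge1,\qquad \Gamma(f)\le\Gamma(1)+\tfrac12d(1)(f^2-1)\ \ \text{ for all }f. \tag{11}$$

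For the first inequality, note that $d(f)\le3|f|$, and integrate the Lipschitz lower bound over the last $d(f)/3$ of the interval $[0,|f|]$. For the second, $d(1)\ge1$ implies that $d(f)-d(1)f$ is nonnegative on $[0,1]$ and nonpositive on $[1,\infty)$.

**The potential.** For $y=\pm1$, define $\phi_y$ on the range of $T(y,\cdot)$ by $\phi_y(y)=0$ and $\phi_y'(T(y,f))=-f$. Then $\phi_y''\ge1$ and $\min_a[\phi_y(a)+fa]=\int_0^fT(y,\cdot)$. For a sign vector $y$, set

$$V(y)=\min_a\Big[\sum_\mu\phi_{y_\mu}(a_\mu)+\tfrac12a^\top(K-I)a\Big].$$

The objective is convex, and the fit $a$ to $y$ is its minimizer. Let $f=(K-I)a$ be the field of that fit.

Suppose $y'$ differs from $y$ exactly on $A$. Let $v=T(y',f)-a$, which is supported on $A$ and has $|v_\mu|=d(f_\mu)$ there. The objective for $y'$, evaluated at $a'$, equals

$$\sum_\mu\big[\phi_{y'_\mu}(a'_\mu)+f_\mu a'_\mu\big]+\tfrac12(a'-a)^\top(K-I)(a'-a)-\tfrac12a\cdot f .$$

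For an upper bound, take $a'=a+v$. For a lower bound, write $a'=a+v+e$ and use $\phi''\ge1$, $K-I\succeq-qI$ and $|e|^2-q|v+e|^2\ge-2q|v|^2$. We obtain

$$-q|v|^2\ \le\ V(y')-V(y)-\sum_{\mu\in A}y'_\mu\int_0^{f_\mu}d\ \le\ \tfrac12\big(q+\gamma\|1_A\xi\|^2\big)|v|^2. \tag{12}$$

**The barrier.** In an SD step, $y'_\mu f_\mu\ge1$ on $A$. By (11) and (12), the step raises $V$ by at least $(1-4q)\Gamma(1)|A|$.

Suppose that the labels reach distance $\eta M$ from $s$. Let $y$ be the first such labeling and $S=\{y\ne s\}$. By Section B.3, $\eta M\le|S|\le2\eta M$. At least $|S|$ flips have occurred, so

$$V(y)-V(s)\ge(1-4q)\Gamma(1)|S|.$$

Now apply (12) directly from $s$ to $y$. By (9), $|v|^2\le9|S|$. By Lemma A.4, $\gamma\|1_S\xi\|^2\le C\eta(1+\gamma)=o(1)$. Hence (9) and (11) give

$$V(y)-V(s)\le\Big(\Gamma(1)-\frac{1-2c}2+o(1)\Big)|S|.$$

Since $\Gamma(1)\le5/2$ and $q\to0$, the two bounds contradict each other. So the labels never leave $\mathcal Y$. ∎

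## Appendix C. The lower bound in Theorem 4

We may assume that $R=r(1+\gamma)^t$ is bounded. Fix $\delta\in(0,1/4]$. Choose $c>0$ with $12(t+1)\sqrt c\le\delta$, and let $\eta=e^{-c/\alpha}$. Constants may depend on $t$ and $\delta$. We set $h^{-1}=s$.

### C.1 A reference process without signal

Let $\Pi$ clip coordinate $\mu$ to $[s_\mu-\delta,s_\mu+\delta]$, and let $\Pi_0$ clip to $[-\delta,\delta]$. Starting from $\bar h^{-1}=s$, define by contraction

$$\bar a^\tau=T_\tau(\Pi\bar h^{\tau-1},\Pi_0\bar f^\tau),\qquad\bar f^\tau=W\bar a^\tau,\qquad\bar h^\tau=\bar a^\tau+\bar f^\tau .$$

These vectors depend only on $(s,G)$, and $|\bar a^\tau-s|\le2\delta$ coordinatewise. By (2),

$$|\langle\xi,\bar a^\tau\rangle|\le\ell\kappa. \tag{13}$$

For $|F|=\eta M$, run the same recursion with $T_\tau$ replaced by $1_{F^c}T_\tau$. The resulting coefficient vectors do not depend on $G_F$. By Lemma A.2(i), (iii) and induction, they are within $C\sqrt\eta$ of $\bar a^\tau$. Lemma A.4 with $L=0$ then gives $\|1_F\bar f^\tau\|\le3\sqrt{c\eta}$.

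Call $\mu$ *bad* if $|\bar f^\tau_\mu|>3\sqrt c$ for some $\tau\le t$. There are at most $(t+1)\eta M$ bad samples, and each $\bar f^\tau$ restricted to them has norm at most $C\sqrt\eta$. At any other sample, induction gives $|\bar h^\tau_\mu-s_\mu|\le6(\tau+1)\sqrt c\le\delta/2$, and no clipping occurs.

### C.2 Comparison with the true process

Let $e^\tau=h^\tau-\bar h^\tau$ and $p^\tau=T_\tau(h^{\tau-1},\bar f^\tau)-\bar a^\tau$. Write $e=e^{\tau-1}_\mu$. Lemma A.2 gives three cases.

- If $\mu$ is not bad and $|e|\le\delta/2$, then $|p^\tau_\mu|\le\ell|e|$.
- If $\mu$ is not bad and $|e|>\delta/2$, then $|p^\tau_\mu|\le2|e|+3\delta\le8|e|\le16e^2/\delta$.
- If $\mu$ is bad, then $|p_\mu^\tau|\le2|e|+2|\bar h^{\tau-1}_\mu-s_\mu|+|\bar f^\tau_\mu|+1$.

Consequently,

$$\|p^\tau\|\le8\|e^{\tau-1}\|+C\sqrt\eta,\qquad\|p^\tau\|_1\le\ell\|e^{\tau-1}\|_1+C\|e^{\tau-1}\|^2+C\sqrt\eta. \tag{14}$$

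We have $|\langle\xi,p\rangle|\le\|p\|_1+2\sqrt\Delta\|p\|$. So Lemma A.3 and (13) give

$$|g_\tau|\le\gamma\big(\ell\kappa+\|p^\tau\|_1+o(1)\|p^\tau\|\big), \tag{15}$$

$$\|e^\tau\|_*\le\|p^\tau\|_*+(1+o(1))|g_\tau|+o(1)\|p^\tau\|, \tag{16}$$

where $\|\cdot\|_*$ is either $\|\cdot\|$ or $\|\cdot\|_1$.

Put $m_\tau=(\kappa+\eta^{1/4})(1+\gamma)^\tau$. Since $\alpha\le\gamma\le1/\Delta=e^{o(1/\alpha)}$, we have

$$\gamma m_t=(R+o(1))\sqrt\alpha\to0,\qquad\sqrt\eta=o(\min\{1,\gamma\}\,m_0).$$

We claim that for $\tau\le t$,

$$|g_\tau|\le(\ell^{\tau+1}+o(1))\gamma m_\tau,\qquad\|p^\tau\|+\|e^\tau\|\le C\gamma m_\tau,\qquad\|e^\tau\|_1\le(\ell^{\tau+1}+o(1))(m_{\tau+1}-m_0).$$

For $\tau=0$ we have $\|p^0\|\le C\sqrt\eta$, and (15) and (16) give the claim. If the claim holds at $\tau-1$, then (14) gives

$$\|p^\tau\|\le C\gamma m_{\tau-1}\le C\min\{1,\gamma\}m_\tau,\qquad\|p^\tau\|_1\le(\ell^{\tau+1}+o(1))(m_\tau-m_0).$$

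Now (15) gives the bound on $g_\tau$. Then (16) and $m_{\tau+1}=m_\tau+\gamma m_\tau$ give the bounds on $e^\tau$.

Finally, Lemma A.3 gives $\|a^t\|\ge1-2\delta-o(1)$. By (4), every schedule has error at least $H\big(\ell^{t+1}R/(1-2\delta)\big)-o(1)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix D. Upper bounds

We return to the unscaled variables of (3).

### D.1 Strong regularization gives power iteration

Take $\beta^\tau=1$ and regularization $\Lambda$ at every stage. For large $\Lambda$, we claim

$$\|\Lambda^{\tau+1}a^\tau-K^\tau s\|\le C'/\Lambda, \tag{17}$$

where $C'$ does not depend on $N$ or $\Lambda$.

Given $(s,\xi)$, the law of $K^\tau s$ is invariant under rotations that fix $s$ and $\xi$. So $K^\tau s$ is a bounded combination of $s$ and $\xi$, plus a uniformly oriented orthogonal vector of bounded norm. Its empirical fourth moment is therefore bounded.

Equation (3) gives $\|\Lambda a^\tau-y^\tau\|\le\|K\|\|a^\tau\|$, and $y^{\tau+1}=\tanh(Ka^\tau)$. Since $\tanh$ is $1$-Lipschitz and $|\tanh x-x|\le x^2$, (17) follows by induction. Letting $\Lambda\to\infty$ after $N$, we may evaluate (4) at $a=K^ts$.

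### D.2 Upper bounds in Proposition 1 and Theorem 4

Let $t$ be fixed, $A=I+W$ and $g_\tau=\gamma\langle\xi,K^\tau s\rangle$. Then

$$K^\tau s=A^\tau s+\sum_{j<\tau}g_jA^{\tau-1-j}\xi .$$

By (2), $\langle\xi,A^\tau s\rangle=(1+o(1))\kappa$. Also $\langle\xi,A^j\xi\rangle=1+o(1)$. By induction,

$$g_\tau=(1+o(1))\,\gamma\Big(\kappa+\sum_{j<\tau}g_j\Big)=(1+o(1))\,\gamma\kappa(1+\gamma)^\tau .$$

Hence $\|K^ts\|\le1+o(1)+Cg_t$. With $R=r(1+\gamma)^t$, the reciprocal of the argument of $H$ in (4) is at most $\sqrt\Delta+(1+o(1))/R+C\sqrt\alpha$. So the error is at most $H(R)+o(1)$. This step uses only $\alpha,\Delta\to0$. ∎

### D.3 Proof of Theorem 3

Here $r=\alpha$, so $\mathcal E^{*0}\to1/2$. Put $g_0=\gamma\kappa=\alpha^{3/2}$.

Given $s$ and $G^\top s$, the part of $G$ orthogonal to $s$ is still Gaussian. Therefore $Ks$ is within $o_P(1)$ in norm of $s+\sqrt\alpha\,n+g_0\xi$, where $n$ is standard Gaussian and independent of $(s,\xi)$. The limiting coordinate law has no atom at $0$.

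As $\lambda^0,\lambda^1\to\infty$, we may thus evaluate (4) at $a=\operatorname{sign}(Ks)$. Let $\psi(x)=1-2H(x/\sqrt\alpha)$, which is increasing and has $\psi'(x)\ge e^{-x^2/(2\alpha)}$. As $N\to\infty$,

$$\langle\xi,a\rangle\to\mathbb E\big[\xi_1\psi(s_1+g_0\xi_1)\big]\ge\kappa\psi(1)+g_0\,\mathbb E\big[\xi_1^21_{|\xi_1|\le2}\big]\,e^{-(1+2g_0)^2/(2\alpha)} .$$

It follows that

$$\frac g{\sqrt\alpha}\ge\frac{\alpha^2}{2\Delta}e^{-(1+o(1))/(2\alpha)}\to\infty .$$

Since $\|G^\top a\|^2\le2$ and $\Delta\to0$, the error (4) tends to $0$. ∎

### D.4 Proof of Proposition 6

The hard-label bound follows from Theorem 2(a) and Proposition 1, since $r=\kappa\sqrt\omega$.

For the other bound, write $X=\sqrt\gamma\,(u/\sqrt M)e_1^\top+Z/\sqrt N$ with $Z$ standard Gaussian. We use the following result from [16]. If $\alpha<1$ and $\gamma^2>\alpha$, then as $N\to\infty$:

- The two largest eigenvalues of $K$ tend to $(1+\gamma)(1+\alpha/\gamma)$ and $(1+\sqrt\alpha)^2$.
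- The squared cosine between the top left singular vector and $u$ tends to $(\gamma^2-\alpha)/(\gamma^2+\alpha\gamma)$.
- The squared cosine between the top right singular vector and $e_1$ tends to $(\gamma^2-\alpha)/(\gamma^2+\gamma)$.

In our case $\gamma=\omega\Delta$ and $\gamma^2=\omega\alpha$. The eigenvalue gap is $(\sqrt\omega-1)^2\Delta$. The two squared cosines are $1-1/\omega+o(1)$ and $(\omega-1+o(1))\Delta$.

Orient the singular pair so that the left vector has positive cosine with $u$. Its cosine with $\xi$ is then positive too, so the right vector has positive first coordinate. The label flips are independent of $(X,u)$, so the cosine of the left vector with $s$ is bounded below by a positive constant.

It follows that the direction of $w=X^\top K^ts$ is within $Ce^{-t\Delta/C}=o(\sqrt\Delta)$ of the top right singular vector. Hence $w_1/(\sqrt\Delta|w|)=\sqrt{\omega-1}+o(1)$. Equations (4) and (17) complete the proof. ∎
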